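# A Short Proof for the Optimal Monotone Mean-Variance Problem in a Catastrophe Insurance Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the investment and reinsurance problem of an insurer whose ordinary claims arrive with a shot-noise intensity driven by catastrophes. Li, Guo and Liang found the value function and the optimal strategies under the monotone mean-variance (MMV) criterion by solving a Hamilton-Jacobi-Bellman-Isaacs (HJBI) equation. We prove their main theorem with four applications of Itô's product rule and one completion of a square. Under the proposed strategy, the gap between a suitably shifted surplus and a constant solves a scalar linear equation, and the worst-case density is an explicit multiple of this gap. No dynamic programming, backward stochastic equation, martingale representation or duality theorem is used, and the claims need only second moments. We also correct two misprints in the statement and make its admissibility condition precise.

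## 1 Introduction

A catastrophe costs an insurer twice. It causes a large loss at once, and it raises the frequency of ordinary claims for some time afterwards. A Cox process with shot-noise intensity describes the second effect, and Dassios and Jang [4] used it to price catastrophe reinsurance. Li, Guo and Liang [6] put both effects into one model, in which the insurer invests in a Black-Scholes market and buys proportional reinsurance for each type of claim. Their objective is the MMV criterion of Maccheroni et al. [9], the minimal monotone modification of the mean-variance (MV) criterion.

The main theorem of [6], Theorem 3.1, solves this problem in closed form. Its proof follows the dynamic programming approach of Trybuła and Zawisza [11] and Li, Guo and Tian [7]. Every alternative measure is represented by a controlled density process. An ansatz reduces the HJBI equation to four coupled equations, three of them nonlocal. These are solved, a separate computation links the density to the surplus, and a verification argument finishes the proof. We know of no other proof of this theorem.

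Other methods exist for related models. Shi and Xu [10] use backward stochastic differential equations, for bounded claims with constant intensity. Černý, Ruf and Schweizer [3] treat returns with independent increments. Neither setting contains the present one. Černý [1] and Li, Liang and Pang [8] show that the MV and MMV problems agree exactly when the variance-optimal martingale measure is nonnegative. To apply this criterion here, one would first have to find that measure or solve the MV problem.

In this paper we reverse the order of the argument in [6]. The relation between the density and the surplus, which is Lemma 3.1 there, becomes our *definition* of the density. One half of the saddle-point property is then a completed square, valid for all absolutely continuous measures at once. The other half says that this density prices the stock and the two reinsurance contracts correctly. No result of the papers above is used in the proof.

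The ideas have the following sources. The terminal relation between wealth and density, and the upper bound from a single pricing measure, belong to the martingale method; [8] is the closest work. Building the density as a gap times a positive factor follows Černý and Kallsen [2, Lemma 3.2], whose opportunity process corresponds to our $1/h$. Linear equations for such gaps occur in [3, 10]. The equations for our gap and its square also appear in [6, Appendix A.5], where they are deduced from the HJBI solution in order to compute the efficient frontier. The explicit coefficients are those of [6]. Our contribution is to show that starting from the gap makes the rest of the machinery unnecessary.

The paper proceeds as follows. Section 2 sets up the model. Section 3 states the theorem and the steps leading to it, with complete proofs in Appendix A. Section 4, on which the proof does not depend, shows that our admissibility condition does not weaken the theorem. Section 5 concludes.

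## 2 Model Formulation

### 2.1 Insurance Model

We work on a filtered probability space satisfying the usual conditions, with a Brownian motion $W_0$. Ordinary claims and catastrophes are marked point processes $N_1(dt,dz)$ and $N_2(dt,dz)$, with marks $z>0$ and no common jump times. Their compensated measures are

$$\widetilde N_1(dt,dz)=N_1(dt,dz)-\lambda(t)F_1(dz)dt,\qquad \widetilde N_2(dt,dz)=N_2(dt,dz)-\rho F_2(dz)dt,$$

where

$$d\lambda(t)=-\delta\lambda(t)\,dt+\int zN_2(dt,dz),\qquad \lambda(0)=\lambda_0>0.$$

Integrals in $z$ are over $\mathbb R_{>0}$. The moments $\mu_i=\int zF_i(dz)$ and $\sigma_i^2=\int z^2F_i(dz)$ are finite for $i=1,2$. Since $\lambda$ is at most its initial value plus the sum of the catastrophe marks, $\sup_{t\le T}\lambda(t)\in L^2$.

A *strategy* $a=(\pi,u,v)$ consists of a progressively measurable amount $\pi$ held in the stock and predictable real retention levels $u,v$, with $\int_0^T(\pi^2+|u|+|v|)\,dt<\infty$ a.s. The surplus $X=X^a$ satisfies

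$$\begin{aligned}dX={}&\big[rX+\pi(\mu_0-r)+(\kappa_ru-\kappa_r+\kappa)\mu_1\lambda+(\iota_rv-\iota_r+\iota)k\mu_2\rho\big]dt\\&+\pi\sigma_0\,dW_0-u\int z\widetilde N_1(dt,dz)-kv\int z\widetilde N_2(dt,dz).\end{aligned}\tag{1}$$

The constants $r,\delta,\rho,k,\sigma_0$ are positive, and the safety loadings $\kappa,\kappa_r,\iota,\iota_r$ are nonnegative. Any real $r$ is also allowed if the formulas below are read as limits where a denominator vanishes.

### 2.2 Monotone Mean-Variance Criterion

For a risk aversion $\theta>0$, the insurer maximizes

$$V_\theta(X(T))=\inf_Q\Big\{\mathbb E^Q[X(T)]+\frac1{2\theta}\Big(\mathbb E\Big[\Big(\frac{dQ}{dP}\Big)^2\Big]-1\Big)\Big\}.\tag{2}$$

Here $\mathbb E=\mathbb E^P$, and $Q$ ranges over all probability measures $Q\ll P$ with square-integrable density.

Doubling strategies must be excluded. We do so by a condition on the losses $X^-=\max(-X,0)$ alone. Throughout, $\tau$ ranges over the stopping times between the initial time and $T$, and

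$$\eta(t)=\frac{\kappa_r^2\mu_1^2}{\delta\sigma_1^2}\big(1-e^{-\delta(T-t)}\big).$$

**Definition 2.1.** A strategy $a$ is *admissible* if $\sup_\tau\mathbb E\big[e^{-\eta(\tau)\lambda(\tau)}(X^a(\tau)^-)^2\big]<\infty$.

The weight is at most one, so this is weaker than the condition $\sup_tX^a(t)^-\in L^2$ used in [3].

### 2.3 The Auxiliary Game

As in [6], the value function is defined through a zero-sum game.

**Problem.** Start at time $s$ from $X(s)=x$ and $\lambda(s)=\lambda$, and fix $y\ge0$. Player one chooses an admissible $a$ to maximize

$$J(a,\xi)=\mathbb E\Big[X^a(T)\xi+\frac{\xi^2}{2\theta}\Big].\tag{3}$$

Player two minimizes it over $\mathcal B_y=\{\xi\in L^2(\mathcal F_T):\xi\ge0,\ \mathbb E\xi=y\}$. The value is $W(s,x,y,\lambda)=\sup_a\inf_\xi J(a,\xi)$.

Admissibility gives $X^a(T)^-\in L^2$, so $J$ is well defined in $(-\infty,\infty]$. For $s=0$ and $y=1$,

$$V_\theta(X^a(T))=\inf_{\xi\in\mathcal B_1}J(a,\xi)-\frac1{2\theta}.\tag{4}$$

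Let $X^*$ be the optimal surplus and $Y$ the worst-case density process. The *value function* $W(t,x)$ of [6] is the value of the game along this pair, with $Y$ eliminated:

$$W(t,X^*(t))=W(t,X^*(t),Y(t),\lambda(t)).$$

## 3 Value Function and Optimal Strategies

We first state the main result and then the three steps of its proof. Define

$$\begin{aligned}
\phi(t)&=\frac{(1+\iota_r)\mu_2-\int ze^{-\eta(t)z}F_2(dz)}{\int z^2e^{-\eta(t)z}F_2(dz)},\\
\zeta(t)&=\rho\int_t^T\!\!\int\big(\phi(s)^2z^2e^{-\eta(s)z}+1-e^{-\eta(s)z}\big)F_2(dz)\,ds+\frac{(\mu_0-r)^2}{\sigma_0^2}(T-t),\\
\alpha(t)&=\frac{(\kappa_r-\kappa)\mu_1}{\delta+r}\big(e^{-\delta(T-t)}-e^{r(T-t)}\big),\\
\beta(t)&=\frac{\rho(\kappa_r-\kappa)(1+\iota_r)\mu_1\mu_2}{\delta+r}\Big(\frac{1-e^{-\delta(T-t)}}{\delta}+\frac{1-e^{r(T-t)}}{r}\Big)+\frac{\rho(\iota_r-\iota)k\mu_2}{r}\big(1-e^{r(T-t)}\big),
\end{aligned}$$

and put $G(t)=e^{r(T-t)}$ and $h(t)=e^{\eta(t)\lambda(t)+\zeta(t)}$.

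**Theorem 3.1** (Li, Guo and Liang). *Let $X(0)=x_0$, $\lambda(0)=\lambda_0$ and*

$$\gamma=e^{rT}x_0+\alpha(0)\lambda_0+\beta(0)+\frac{h(0)}\theta,\qquad g(t,x)=\frac{\gamma-\alpha(t)\lambda(t)-\beta(t)}{G(t)}-x.$$

*The feedback strategy $a^*$ given by*

$$\pi^*=\frac{\mu_0-r}{\sigma_0^2}\,g(t,x),\qquad u^*=\frac{\kappa_r\mu_1}{\sigma_1^2}\,g(t,x),\qquad v^*=\frac{\phi(t)}k\,g(t,x)+\frac{\alpha(t)}{kG(t)},\tag{5}$$

*evaluated at the left limits of $X$ and $\lambda$, is admissible and optimal for Problem (2). The value function is*

$$W(t,x)=\frac{\theta}{2h(t)}\Big(\gamma^2-\big(G(t)x+\alpha(t)\lambda(t)+\beta(t)\big)^2\Big),\tag{6}$$

*and the maximum of (2) is $W(0,x_0)-\frac1{2\theta}$.*

**Remark 3.1.** This statement corrects two misprints in the arXiv version of [6].

- The value function there has $4$ in the denominators and $2/\theta$ in place of $1/\theta$. For $T=0$ it gives $x_0+1/\theta$, whereas (3) gives $x_0+1/(2\theta)$. Formula (6) is what Proposition 3.2 and Lemma 3.2 of [6] yield.
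- The last term of $\beta$ has the opposite sign there. Our sign agrees with the integral formula for $\beta$ in Appendix A.3 of [6].

For the proof, write

$$m=\frac{\mu_0-r}{\sigma_0},\qquad c=\frac{\kappa_r\mu_1}{\sigma_1^2},\qquad q(t,z)=(1+\phi(t)z)e^{-\eta(t)z}-1.$$

The functions $\eta,\phi,\zeta$ are continuous and nonnegative, so $h\ge1$. Also $G(T)=h(T)=1$ and $\alpha(T)=\beta(T)=0$. Beyond this, we use the explicit formulas only through the identities

$$\alpha'=\delta\alpha+(\kappa_r-\kappa)\mu_1G,\qquad \beta'=\rho\mu_2\big[(\iota_r-\iota)kG-(1+\iota_r)\alpha\big],\tag{7}$$

$$\int z(1+cz)F_1(dz)=(1+\kappa_r)\mu_1,\qquad\int z(1+q)F_2(dz)=(1+\iota_r)\mu_2,\tag{8}$$

$$\eta'=\delta\eta-c\kappa_r\mu_1,\qquad \zeta'=\rho\int qF_2(dz)-\rho(1+\iota_r)\mu_2\phi-m^2.\tag{9}$$

Identities (8) restate the definitions of $c$ and $\phi$. The others follow by differentiation. For $\zeta'$, one also replaces $\phi\int z^2e^{-\eta z}F_2(dz)$ by the numerator of $\phi$.

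The first step removes the uncontrolled drift from the surplus. The gains from unit exposure to the three risks are

$$dS_0=m\,dt+dW_0,\quad dS_1=(1+\kappa_r)\mu_1\lambda\,dt-\int zN_1(dt,dz),\quad dS_2=(1+\iota_r)\mu_2\rho\,dt-\int zN_2(dt,dz).$$

**Lemma 3.1.** *For every strategy $a$, the shifted surplus $Z^a=GX^a+\alpha\lambda+\beta$ satisfies $Z^a(T)=X^a(T)$ and*

$$dZ^a=G\sigma_0\pi\,dS_0+Gu\,dS_1+(kGv-\alpha)\,dS_2.\tag{10}$$

Now fix any initial state $(s,x,y,\lambda)$ of the game, and let $Z(s)=G(s)x+\alpha(s)\lambda+\beta(s)$. Let $a^*$ be the feedback (5) with

$$\gamma=Z(s)+yh(s)/\theta.$$

For $s=0$ and $y=1$ this is the constant in Theorem 3.1. In terms of the *gap* $D=\gamma-Z^{a^*}$, the feedback says exactly that the three integrands in (10) are $mD_-$, $cD_-$ and $\phi D_-$. The closed-loop surplus equation is therefore equivalent to

$$dD=-D_-\,(m\,dS_0+c\,dS_1+\phi\,dS_2),\qquad D(s)=yh(s)/\theta.\tag{11}$$

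This linear equation has a unique solution. It is an exponential between claims, and at a claim it is multiplied by $1+cz\ge1$ or $1+\phi z\ge1$. Hence $D\ge0$, with $D>0$ if $y>0$. We define

$$Y=\theta D/h.\tag{12}$$

By construction,

$$Y(s)=y,\qquad 0\le Y\le\theta D,\qquad X^*(T)=\gamma-Y(T)/\theta.\tag{13}$$

The second step shows that $Y$ prices all three risks.

**Lemma 3.2.** *The process $Y$ satisfies*

$$dY=Y_-\Big(-m\,dW_0+\int cz\,\widetilde N_1(dt,dz)+\int q\,\widetilde N_2(dt,dz)\Big),\tag{14}$$

*and $YZ^a$ is a local martingale for every strategy $a$.*

The third step supplies the integrability, all of which comes from one bound on $D$.

**Lemma 3.3.** *We have $\sup_\tau\mathbb E[D(\tau)^2]<\infty$, and $a^*$ is admissible. Moreover, $Y$ is a square-integrable martingale, $YD$ is a martingale, and $YZ^a$ is a supermartingale for every admissible $a$.*

Completing a square now solves the game from every initial state.

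**Theorem 3.2** (Saddle point). *Let $w=yZ(s)+y^2h(s)/(2\theta)$. Then $Y(T)\in\mathcal B_y$, and for all admissible $a$ and all $\xi\in\mathcal B_y$,*

$$J(a,Y(T))\le w,\qquad J(a^*,\xi)=w+\frac1{2\theta}\mathbb E\big[(\xi-Y(T))^2\big].\tag{15}$$

*In particular, $(a^*,Y(T))$ is a saddle point and $W(s,x,y,\lambda)=w$.*

In [6], player two chooses the coefficients $(o,p,q)$ of a density process. Each such choice produces an element of $\mathcal B_y$, and by (14) the choice $(-m,cz,q)$ produces $Y(T)$. So Theorem 3.2 solves that form of the game as well.

### 3.1 MMV Efficient Frontier

The frontier for the terminal surplus, also found in [6], needs no further calculation.

**Corollary 3.1.** *In the setting of Theorem 3.1,*

$$\big(h(0)-1\big)\operatorname{Var}X^*(T)=\big(\mathbb EX^*(T)-Z(0)\big)^2.$$

*Proof.* Lemma 3.3 gives $\mathbb EY(T)=1$ and $\mathbb E[Y(T)^2]=\theta\,\mathbb E[Y(T)D(T)]=h(0)$. By (13), $\mathbb EX^*(T)=Z(0)+(h(0)-1)/\theta$ and $\operatorname{Var}X^*(T)=(h(0)-1)/\theta^2$. ∎

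## 4 Admissible Strategies

Definition 2.1 of [6] asks only that the surplus have finite expectation at each fixed time. Read literally, this allows doubling, so some further condition is implicit when the localization is removed in the verification argument there. The next result shows that ours is the weakest condition that serves. Its proof is in Appendix B.

**Proposition 4.1.** *Let $s=0$ and $y=1$.*

1. *Over all strategies with $\mathbb E[X(t)^2]<\infty$ for each $t\le T$, the supremum of (2) is $+\infty$.*
2. *A strategy $a$ is admissible if and only if $X^a(T)^-\in L^2$ and $YZ^a$ is a supermartingale.*
3. *If $\mathbb E\int_0^T(\pi^2+u^2+v^2)\,dt<\infty$ and $X^a(T)^-\in L^2$, then $a$ is admissible.*

The requirement $X(T)^-\in L^2$ costs nothing. If it fails for an integrable $X(T)$, then $V_\theta(X(T))=-\infty$. To see this, use the densities $\varepsilon(X(T)^-\wedge n)+\text{const}$ with $\varepsilon$ small, and let $n\to\infty$.

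Next, $W(t,X^a,Y,\lambda)=YZ^a+YD/2$, and $YD$ is a martingale. By part 2, our class therefore contains every strategy of finite criterion for which this value process is a supermartingale. That is the property which an HJBI verification must establish.

Finally, the integrability condition in part 3 is the one that [6] checks for its optimizer. Our $a^*$ satisfies it by Lemma 3.3, so Theorem 3.1 also holds over the class of square-integrable controls.

## 5 Conclusion

We have derived the value function and the optimal strategies of the catastrophe model from the linear equation (11). Each coefficient has one role. The functions $\alpha$ and $\beta$ absorb the cost of reinsurance, $\eta$ and $\zeta$ remove the drift of $D/h$, and $c$ and $\phi$ match the two reinsurance premiums. The monotonicity constraint $\xi\ge0$ does not bind, because a claim can only widen the gap. The diffusion approximation and the frontier at intermediate times are separate results of [6], and we have not treated them.

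## Appendix A Proofs of Statements in Section 3

### A.1 Proof of Lemma 3.1

Since $G'=-rG$, equation (1) gives

$$d(GX)=G\sigma_0\pi\,dS_0+Gu\,dS_1+kGv\,dS_2-G\big[(\kappa_r-\kappa)\mu_1\lambda+(\iota_r-\iota)k\mu_2\rho\big]dt.$$

Since $d\lambda=[(1+\iota_r)\mu_2\rho-\delta\lambda]\,dt-dS_2$, identities (7) give

$$d(\alpha\lambda+\beta)=-\alpha\,dS_2+G\big[(\kappa_r-\kappa)\mu_1\lambda+(\iota_r-\iota)k\mu_2\rho\big]dt.$$

Adding the two lines proves (10). The terminal value follows from $G(T)=1$ and $\alpha(T)=\beta(T)=0$. ∎

### A.2 Proof of Lemma 3.2

By the first identity in (9),

$$d\log h=(\zeta'-c\kappa_r\mu_1\lambda)\,dt+\eta\int zN_2(dt,dz).$$

Combine this with (11). The process $Y=\theta D/h$ is multiplied by $1+cz$ at an ordinary claim and by $(1+\phi z)e^{-\eta z}=1+q$ at a catastrophe. Hence

$$dY=Y_-\Big(-m\,dW_0+\int cz\,N_1(dt,dz)+\int q\,N_2(dt,dz)-\big[c\mu_1\lambda+m^2+\rho(1+\iota_r)\mu_2\phi+\zeta'\big]dt\Big).$$

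By the second identity in (9), the square bracket equals $c\mu_1\lambda+\rho\int qF_2(dz)$. This compensates the two jump terms and proves (14).

From (14) and (8) we obtain

$$\begin{aligned}Y_-\,dS_0+d[Y,S_0]&=Y_-\,dW_0,\\ Y_-\,dS_1+d[Y,S_1]&=-Y_-\int z(1+cz)\,\widetilde N_1(dt,dz),\\ Y_-\,dS_2+d[Y,S_2]&=-Y_-\int z(1+q)\,\widetilde N_2(dt,dz).\end{aligned}$$

Let $\vartheta_0,\vartheta_1,\vartheta_2$ be the integrands in (10). Then

$$d(YZ^a)=Z^a_-\,dY+\sum_{i=0}^2\vartheta_i\big(Y_-\,dS_i+d[Y,S_i]\big).$$

The paths of $Y$, $Z^a$ and $\lambda$ are bounded, and $\int_s^T(\vartheta_0^2+|\vartheta_1|+|\vartheta_2|)\,dt<\infty$ a.s. So every term on the right is a local martingale. ∎

### A.3 Proof of Lemma 3.3

Apply $d(D^2)=2D_-\,dD+d[D]$ to (11). Up to a local martingale, $d(D^2)$ equals

$$D^2\Big[-2\big(m^2+c\kappa_r\mu_1\lambda+\rho\iota_r\mu_2\phi\big)+\big(m^2+c^2\sigma_1^2\lambda+\rho\sigma_2^2\phi^2\big)\Big]dt.$$

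Since $c^2\sigma_1^2=c\kappa_r\mu_1$, the unbounded process $\lambda$ has a nonpositive coefficient, and the bracket is at most $C=\rho\sigma_2^2\max_t\phi(t)^2$. Thus $e^{-Ct}D^2$ is a nonnegative local supermartingale, and Fatou's lemma gives

$$\mathbb E[D(\tau)^2]\le e^{CT}D(s)^2\quad\text{for all }\tau.\tag{16}$$

Because $\sup_t\lambda(t)\in L^2$ and $G,1/G,\alpha,\beta,\zeta$ are bounded, Definition 2.1 is equivalent to

$$\sup_\tau\mathbb E\big[(Z^a(\tau)^-)^2/h(\tau)\big]<\infty.\tag{17}$$

As $Z^{a^*}=\gamma-D$ and $h\ge1$, (16) shows that $a^*$ is admissible.

Recall that a process is of class (D) if its values at stopping times are uniformly integrable. A local martingale of class (D) is a martingale. By Fatou's lemma, a local martingale whose negative part is of class (D) is a supermartingale. The Cauchy-Schwarz inequality $\mathbb E[|A(\tau)B(\tau)|1_E]\le\|A(\tau)1_E\|_2\|B(\tau)\|_2$ gives the following rule:

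$(\ast)$ if $A^2$ is of class (D) and $\sup_\tau\mathbb E[B(\tau)^2]<\infty$, then $AB$ is of class (D).

By Lemma 3.2, the processes $Y$, $YD=\gamma Y-YZ^{a^*}$ and $YZ^a$ are local martingales. We treat them in turn.

1. By (16) and $0\le Y\le\theta D$, the process $Y$ is a square-integrable martingale. By Doob's inequality, $Y^2$ is of class (D).
2. By (16) and $(\ast)$ with $A=Y$ and $B=D$, the process $YD$ is of class (D), hence a martingale.
3. For admissible $a$, take $A=Y\sqrt h$ and $B=(Z^a)^-/\sqrt h$. Then $A^2=\theta YD$ is of class (D). By (17) and $(\ast)$, so is $AB=(YZ^a)^-$. Hence $YZ^a$ is a supermartingale. ∎

### A.4 Proof of Theorem 3.2

By Lemma 3.3 and $Y(T)=\theta D(T)$,

$$\mathbb EY(T)=y,\qquad\mathbb E[Y(T)^2]=\theta Y(s)D(s)=y^2h(s),\qquad\mathbb E[Y(T)X^a(T)]\le yZ(s).$$

So $Y(T)\in\mathcal B_y$, and the inequality in (15) holds. For $\xi\in\mathcal B_y$, relation (13) gives

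$$J(a^*,\xi)=\gamma y+\frac1{2\theta}\mathbb E\big[\xi^2-2\xi Y(T)\big]=\gamma y-\frac{y^2h(s)}{2\theta}+\frac1{2\theta}\mathbb E\big[(\xi-Y(T))^2\big].$$

The first two terms on the right add up to $w$, by the definition of $\gamma$. ∎

### A.5 Proof of Theorem 3.1

Take $s=0$ and $y=1$. The strategy $a^*$ is admissible by Lemma 3.3. By (4) and (15), every admissible $a$ satisfies

$$V_\theta(X^a(T))\le w-\frac1{2\theta}=V_\theta(X^*(T)).$$

So $a^*$ is optimal. Now apply Theorem 3.2 at the state $(t,X^*(t),Y(t),\lambda(t))$, and write $Z=Z^{a^*}(t)$. By (12), $Y(t)=\theta(\gamma-Z)/h(t)$. The restarted game therefore has the same constant $\gamma$ and the same optimal feedback, and its value is

$$Y(t)Z+\frac{Y(t)^2h(t)}{2\theta}=\frac\theta{h(t)}\Big((\gamma-Z)Z+\frac{(\gamma-Z)^2}2\Big)=\frac{\theta(\gamma^2-Z^2)}{2h(t)}.$$

This is (6). At $t=0$ it gives $w=W(0,x_0)$. ∎

## Appendix B Proofs of Statements in Section 4

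### B.1 Proof of Proposition 4.1

Again let $\vartheta_0,\vartheta_1,\vartheta_2$ be the integrands in (10). They determine the strategy.

*Part 1.* The process $\int_0^t(T-l)^{-1/2}dS_0(l)$ has a bounded finite-variation part, and its quadratic variation tends to infinity as $t\uparrow T$. It therefore reaches any level $n>0$ at a first time $\tau_n<T$ a.s. Take $\vartheta_0(t)=(T-t)^{-1/2}1_{\{t\le\tau_n\}}$ and $\vartheta_1=\vartheta_2=0$. Then $X(t)\in L^2$ for each $t<T$, and $X(T)=Z(0)+n$. The criterion equals $Z(0)+n$, which is unbounded in $n$.

*Part 2.* Necessity follows from Definition 2.1 and Lemma 3.3. For sufficiency, note that $\mathbb E[Y(T)^2\mid\mathcal F_\tau]=\theta Y(\tau)D(\tau)=h(\tau)Y(\tau)^2$. Optional sampling and the conditional Cauchy-Schwarz inequality give

$$Y(\tau)Z^a(\tau)\ge\mathbb E[Y(T)X^a(T)\mid\mathcal F_\tau]\ge-Y(\tau)\sqrt{h(\tau)}\;\mathbb E\big[(X^a(T)^-)^2\mid\mathcal F_\tau\big]^{1/2}.$$

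Since $Y>0$, this implies (17).

*Part 3.* The integrands satisfy $\mathbb E\int_0^T\vartheta_i^2\,dt<\infty$. Suppose first that $\kappa_r=0$. Then $M=\int\vartheta_1\,dS_1$ is a martingale, because $\mathbb E\int_0^T\lambda|\vartheta_1|\,dt<\infty$. Also $\sup_t|Z^a-M|\in L^2$ by Doob's inequality. Hence $M(T)^-\in L^2$, and Jensen's inequality gives $\|M(\tau)^-\|_2\le\|M(T)^-\|_2$. This proves (17).

Now let $\kappa_r>0$, so that $\eta(t)\ge\varepsilon(T-t)$ for some $\varepsilon>0$. We use Girsanov's theorem [5, Section III.3]. For marked point processes it says that if a density process is multiplied by $f(t,z)$ at each point $(t,z)$, then the new compensator is $f$ times the old one. Under the measure $\widehat P$ with density process $YD/D(0)$, the compensator of $N_2$ is thus the deterministic measure

$$\nu(dt,dz)=\rho(1+\phi z)^2e^{-\eta z}F_2(dz)\,dt.$$

We have $\int_0^Tze^{-\eta z}dt\le\varepsilon^{-1}$ and $\int_0^T(T-t)z^2e^{-\eta z}dt\le\varepsilon^{-2}$. Bounding $\lambda(t)$ by $\lambda_0$ plus the sum of the catastrophe marks up to time $t$, we get

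$$\mathbb E^{\widehat P}\int_0^T\lambda^2\,dt\le T\Big(\lambda_0+\iint z\,d\nu\Big)^2+\iint(T-t)z^2\,d\nu<\infty.$$

As $Y^2\le\theta YD$, it follows that $\mathbb E\int_0^T\lambda^2Y^2dt<\infty$. Let $dQ^*=Y(T)\,dP$. By the Cauchy-Schwarz inequality,

$$\mathbb E^{Q^*}\Big[\Big(\int_0^T\vartheta_0^2\,dt\Big)^{1/2}+\int_0^T\big(\lambda|\vartheta_1|+|\vartheta_2|\big)dt\Big]<\infty.$$

By (14), (8) and Girsanov's theorem, under $Q^*$ the process $S_0$ is a Brownian motion and $-S_1,-S_2$ are compensated sums of claims. So the three integrals in (10) are $Q^*$-martingales: the first by Davis's inequality, and the other two because they have integrable variation. Hence $YZ^a$ is a $P$-martingale, and part 2 applies. ∎
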